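\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\w}{\bm{w}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\pb}{\overline{p}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathfrak{R}}

\title{A Short Proof of the Guarantees for\\ Multi-Complementary and Unlabeled Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{multi-complementary and unlabeled learning}, a classifier is trained on samples that carry either a set of incorrect classes or no label. Cao, Liu and Xu showed that such data give an unbiased estimator of the classification risk for arbitrary losses and models, and bounded the estimation error of its minimizer. Their analysis inverts the label distribution, splits the corrected loss into parts, and quotes a contraction lemma for vector-valued functions. In this paper, we prove both results by treating each observation as a vector of weights on the classes. The conditional mean of this vector gives unbiasedness. Its $\ell_1$ norm gives the error bound, through one five-line replacement argument that does the work of both symmetrization and contraction. The only theorem we quote is McDiarmid's inequality. The resulting bound is never larger than the original one, and for single complementary labels it is smaller by a factor of the order of the number of classes.
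\end{abstract}

\section{Introduction}
Supervised classification needs the true class of every training sample, and this is often costly to obtain. Ruling out a class is much easier. \textit{Complementary-label learning} (CLL) trains a classifier from such exclusions alone \cite{I17,Yu,I19}. Cao, Liu and Xu \cite{CLX} extended it to \textit{multi-complementary label learning} (MCL), where several classes are excluded, and to \textit{multi-complementary and unlabeled learning} (MCUL), where unlabeled samples are used as well.

Their main result has two parts. The MCUL risk equals the classification risk \cite[Theorem 4]{CLX}, and the minimizer of its empirical version converges at the parametric rate \cite[Theorem 6]{CLX}. The statements for MCL \cite[Theorems 2 and 5]{CLX} are special cases. The first part is proved by solving for the clean density. The second takes three lemmas, which control the pieces of the corrected loss separately.

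In this paper, we give a shorter proof of both parts, including the explicit constants. Our contributions are the following:
\begin{itemize}
\item We obtain all the risk identities of \cite{CLX} from the probability that a given class is excluded. No density has to be inverted.
\item We prove the estimation error bounds by replacing the samples with random signs one at a time. The loss is never split, and no symmetrization or contraction theorem is quoted.
\item The same proof improves the bounds. For MCL with $K$ classes and $c$ complementary labels, the factor $K(\frac{K-1}{c}+1)$ becomes $2K-1-2c$. It also supplies the bound for the class-prior estimator, whose rate is stated in \cite{CLX} without proof.
\end{itemize}

Section 2 reviews the problem and the earlier proofs. Section 3 proves unbiasedness, Section 4 gives the error bounds, and Section 5 treats class-prior information. Section 6 concludes. Proofs not given in the text are in the appendix.

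\section{Review of Complementary-Label Learning}
We fix the learning problem first, and then describe the earlier arguments and the ideas that we borrow.

\subsection{Ordinary Classification Problem}
Let $(\x,y)$ have density $p(\x,y)$ on $\mathcal{X}\times\mathcal{Y}$, where $\mathcal{Y}=\{1,\ldots,K\}$ and $K\geq2$, and let $p(\x)$ be the marginal density. For a loss $\ell:\mathbb{R}^K\times\mathcal{Y}\to[0,\infty)$ and a decision function $\g:\mathcal{X}\to\mathbb{R}^K$, the classification risk and the cumulative loss are
\[
R(\g):=\E_{p(\x,y)}[\ell(\g(\x),y)],\qquad \mathcal{L}(\g(\x)):=\sum_{k=1}^K\ell(\g(\x),k).
\]

\subsection{Learning from Multiple Complementary Labels}
A sample with a set $\Yb\subset\mathcal{Y}$ of $c$ complementary labels, $1\leq c\leq K-1$, is assumed to have density
\begin{equation}\label{model}
\pb_c(\x,\Yb)=\binom{K-1}{c}^{-1}\sum_{y\notin\Yb}p(\x,y).
\end{equation}
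For $c=1$, Ishida et al.\ \cite{I19} found an unbiased risk estimator for arbitrary losses. For general $c$, both \cite{CLX} and Feng et al.\ \cite{Feng} derive one by expressing the clean distribution through the observed one. Chiang and Sugiyama \cite{CS} recover it within a general matrix framework, and Su et al.\ \cite{Su} invert densities for a related query model.

The error bound of \cite{CLX} shifts the loss, separates the cumulative and complementary terms, and removes the indicator of $\Yb$ by a change of signs. It then applies contraction, symmetrization and two-sided concentration. The contraction step \cite[Lemma 8]{CLX} is quoted for vector-valued functions with constant $1$. The classical principle \cite{LT} is scalar, however, and the vector version of Maurer \cite{Mau} has constant $\sqrt2$, which comes from the sharp Khintchine inequality \cite{Sz}. The MCL bound of \cite[Theorem 4]{Feng} carries this extra factor. Katsura and Uchida \cite{KU} give bounds for one-versus-all and pairwise losses. Our proof reaches the constants of \cite{CLX} without any of these results.

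Several of its ideas are known. Linear corrections of a loss for weak labels are due to Cid-Sueiro and coauthors \cite{Cid,CGS}. Wang et al.\ \cite{Wang} base a risk identity on classwise exclusion probabilities, and our Lemma \ref{mean} is the same kind of observation. Bounding a corrected loss as a whole is familiar from learning with noisy labels \cite{Nat,RW}. Comparing with the best function in the class, to save a factor of two, is also standard \cite[Chapter 26]{SB}. The closest precedent for our Lemma \ref{swap} is Maurer's proof of vector contraction \cite{Mau}, which extends an argument of Meir and Zhang \cite{MZ}. We take from it the supremum over pairs, the use of a Khintchine inequality and the term-by-term replacement. The difference is that we apply these to the centered loss itself, with two independent observations in place of the two values of a sign.

\section{Unbiasedness of MCL and MCUL}
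In this section, we write the risk of \cite{CLX} in terms of weight vectors and compute their mean.

\medskip\noindent\textit{\textbf{Notations and Settings:}}
For $1\leq c\leq K-1$, the set $\mathcal{S}_c=\{(\x_i^c,\Yb_i^c)\}_{i=1}^{n_c}$ is drawn i.i.d.\ from $\pb_c$. The $n_u$ unlabeled samples are drawn i.i.d.\ from $p(\x)$. We regard them as the case $c=0$, with $\Yb=\emptyset$, $\pb_0=p(\x)$ and $n_0=n_u$. Fix $\gamma\in[0,1]$ and non-negative $\alpha_1,\ldots,\alpha_{K-1}$ with sum $1$, and put $\alpha_0=1$. With $I(\cdot)$ the indicator function, define $\w^c=\w^c(\Yb)\in\mathbb{R}^K$ by
\begin{equation}\label{weights}
w^0_k:=\gamma,\qquad w^c_k:=1-\gamma-\frac{K-1}{c}\,I(k\in\Yb)\quad(c\geq1).
\end{equation}
We extend the loss linearly to weight vectors: $\ell(\bm{u},\w):=\sum_{k}w_k\,\ell(\bm{u},k)$.

\begin{definition}[MCUL risk \cite{CLX}]
The MCUL risk and its empirical version are
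\begin{equation}\label{risk}
R_{\rm MCUL}(\g):=\sum_{c=0}^{K-1}\alpha_c\,\E_{\pb_c}[\ell(\g(\x),\w^c)],\qquad
\hat R(\g):=\sum_{c=0}^{K-1}\frac{\alpha_c}{n_c}\sum_{i=1}^{n_c}\ell\big(\g(\x_i^c),\w^c(\Yb_i^c)\big).
\end{equation}
Terms with $\alpha_c\w^c\equiv\bm{0}$ are omitted. The MCL risk is the case $\gamma=0$.
\end{definition}

\begin{lemma}\label{mean}
Let $1\leq c\leq K-1$. Draw $(\x,y)$ from $p$, and then draw $\Yb$ uniformly among the $c$-element subsets of $\mathcal{Y}\setminus\{y\}$. Then $(\x,\Yb)$ has density $\pb_c$, so $\pb_c$ has marginal $p(\x)$, and
\[
\E[w_k^c\mid\x,y]=I(k=y)-\gamma.
\]
\end{lemma}
\begin{proof}
Summing the joint density over $y$ gives (\ref{model}). The true class never lies in $\Yb$. By symmetry, each of the other $K-1$ classes lies in $\Yb$ with probability $c/(K-1)$. Substitute these two probabilities into (\ref{weights}).
\end{proof}

\begin{theorem}[Unbiasedness]\label{unbiased}
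For any loss $\ell$ and any $\g$ for which the expectations in (\ref{risk}) are finite,
\[
\E[\hat R(\g)]=R_{\rm MCUL}(\g)=R(\g).
\]
\end{theorem}
\begin{proof}
The first equality is linearity. For $c\geq1$, Lemma \ref{mean} gives
\[
\E[\ell(\g(\x),\w^c)\mid\x,y]=\ell(\g(\x),y)-\gamma\mathcal{L}(\g(\x)).
\]
So the terms of $R_{\rm MCUL}(\g)$ with $c\geq1$ add up to $R(\g)-\gamma\E[\mathcal{L}(\g(\x))]$, and the term $c=0$ is $\gamma\E[\mathcal{L}(\g(\x))]$.
\end{proof}

\begin{remark}
This is Theorem 4 of \cite{CLX}. Taking $\gamma=0$, or $\alpha_c=1$ for a single $c\geq1$, or both, gives their Theorem 2, Lemma 3 and Lemma 1 respectively.
\end{remark}

\section{Estimation Error Bounds of MCL and MCUL}
In this section, we bound the excess risk of the empirical minimizer under the assumptions of \cite{CLX}.

Let $\G$ be a class of real functions on $\mathcal{X}$, and let $\hat\g$ and $\g^*$ minimize $\hat R$ and $R$ over $\G^K$. Assume that for all $\g,\h\in\G^K$, $\x\in\mathcal{X}$ and $k\in\mathcal{Y}$,
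\begin{equation}\label{loss}
0\leq\ell(\g(\x),k)\leq C_\ell,\qquad |\ell(\g(\x),k)-\ell(\h(\x),k)|\leq L_\ell\|\g(\x)-\h(\x)\|.
\end{equation}
The norm is not named in \cite{CLX}. We take the Euclidean norm, which also covers losses that are $L_\ell$-Lipschitz for the maximum norm. As usual, suprema are assumed measurable. The Rademacher complexity, assumed finite, is
\[
\Rad_n(\G):=\E_{\x_1,\ldots,\x_n}\E_{\sigma_1,\ldots,\sigma_n}\sup_{g\in\G}\frac1n\sum_{i=1}^n\sigma_ig(\x_i),
\]
where the $\x_i\sim p(\x)$ and the uniform signs $\sigma_i$ are all independent. We abbreviate
\[
\varepsilon_n(\delta):=2KL_\ell\Rad_n(\G)+C_\ell\sqrt{\frac{\ln(1/\delta)}{2n}}.
\]

\begin{theorem}[Estimation error bound]\label{bound}
Let $b_c:=K-1+(1-\gamma)(K-2c)$ for $1\leq c\leq K-1$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{ours}
R(\hat\g)-R(\g^*)\leq2\gamma K\,\varepsilon_{n_u}\!\Big(\frac\delta K\Big)+2\sum_{c=1}^{K-1}\alpha_cb_c\,\varepsilon_{n_c}\!\Big(\frac\delta K\Big).
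\end{equation}
\end{theorem}
Appendix A contains the proof.

\begin{remark}
Since $b_c\leq K+(1-\gamma)K\leq K(\frac{K-1}{c}+1-\gamma)$, the right side of (\ref{ours}) is at most
\[
2\gamma K\,\varepsilon_{n_u}\!\Big(\frac{\delta}{2K}\Big)+2K\sum_{c=1}^{K-1}\alpha_c\Big(\frac{K-1}{c}+1-\gamma\Big)\varepsilon_{n_c}\!\Big(\frac{\delta}{2K}\Big).
\]
This is the explicit bound that ends Appendix B of \cite{CLX}, where the factor depending on $c$ is misprinted outside the sum. For $\gamma=0$ it is their Theorem 5. When $\Rad_n(\G)=\mathcal{O}(1/\sqrt n)$ it is $\mathcal{O}(1/\sqrt{n_u}+\sum_{c\geq1}1/\sqrt{n_c})$, which is their Theorem 6. For $\gamma=0$ we have $b_1=2K-3$ in place of $K^2$. We also have $b_{K-1}=1$ in place of $2K$, as expected when the true label is known.
\end{remark}

\begin{remark}
Two choices keep the proof short. First, it uses nothing about the weights except $\|\w^c\|_1=b_c$, so labeled and unlabeled samples need no separate treatment. Second, it bounds a one-sided deviation relative to $\g^*$. The factor of two saved in this way pays for a crude Khintchine inequality, whose proof takes two lines.
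\end{remark}

\section{Integration of Class-Prior Information}
Suppose now that the size of $\Yb$ is random, with known probabilities $\pi_1,\ldots,\pi_{K-1}$. The labeled samples then have density $\pb(\x,\Yb)=\pi_c\,\pb_c(\x,\Yb)$ for $|\Yb|=c$. Put
\[
\lambda:=\frac{K-1}{\sum_c c\pi_c},\qquad w^\pi_k:=1-\gamma-\lambda I(k\in\Yb).
\]

\begin{theorem}[Class-prior risk]\label{prior}
Whenever the expectations on the right are finite,
\begin{equation}\label{priorrisk}
R(\g)=\E_{\pb}[\ell(\g(\x),\w^\pi)]+\gamma\,\E_{p(\x)}[\mathcal{L}(\g(\x))].
\end{equation}
Let $\hat\g^\pi$ minimize over $\G^K$ the empirical version of (\ref{priorrisk}), formed from $n$ i.i.d.\ labeled and $n_u$ i.i.d.\ unlabeled samples. Under the assumptions of Section 4, with probability at least $1-\delta$,
\[
R(\hat\g^\pi)-R(\g^*)\leq2\gamma K\,\varepsilon_{n_u}(\delta/2)+2\lambda K\,\varepsilon_n(\delta/2).
\]
\end{theorem}
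Appendix B contains the proof. Identity (\ref{priorrisk}) is Theorem 7 of \cite{CLX}. For $\gamma=0$, the bound justifies the rate $\mathcal{O}(1/\sqrt n)$ mentioned after that theorem.

\section{Conclusion}
We have derived the guarantees for MCL and MCUL from two properties of a weight vector, its conditional mean and its $\ell_1$ norm. One replacement inequality and McDiarmid's inequality then give error bounds that contain those of \cite{CLX}. The argument applies to any weak label that admits bounded weights with the correct conditional mean. We have not determined the optimal dependence on $K$ and $c$.

\section*{Appendix}
\subsection*{A. Proof of Theorem \ref{bound}}
We quote McDiarmid's inequality \cite{McD}. Let $\Phi$ be a function of $n$ independent random variables that changes by at most $D$ when any one of them is changed. Then $\Phi\leq\E\Phi+D\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

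We also need a crude Khintchine inequality. For $\sg$ uniform on $\{-1,1\}^K$ and any $\bm{v}\in\mathbb{R}^K$,
\begin{equation}\label{kh}
\|\bm{v}\|\leq2\,\E|\langle\sg,\bm{v}\rangle|.
\end{equation}
The usual fourth-moment method proves it. If $\|\bm{v}\|=1$, then $S=\langle\sg,\bm{v}\rangle$ has $\E S^2=1$ and $\E S^4=3-2\sum_kv_k^4\leq3$. Taking expectations in $|S|\geq S\sin S\geq S^2-S^4/6$ gives $\E|S|\geq1/2$.

Now let $z=(\x,\w)$ be any random pair with $\x\sim p(\x)$ and $\|\w\|_1\leq b$, and put $\rho:=bL_\ell$. By (\ref{loss}), the excess loss $f_z(\g):=\ell(\g(\x),\w)-\ell(\g^*(\x),\w)$ satisfies
\begin{equation}\label{f}
|f_z(\g)|\leq bC_\ell,\qquad|f_z(\g)-f_z(\h)|\leq\rho\|\g(\x)-\h(\x)\|.
\end{equation}
With $\sg$ independent of $z$, define two random functions on $\G^K$:
\[
\xi(\g):=\E[f_z(\g)]-f_z(\g),\qquad\eta(\g):=4\rho\,\langle\sg,\g(\x)-\g^*(\x)\rangle.
\]

\begin{lemma}[Replacement]\label{swap}
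For any fixed $a:\G^K\to\mathbb{R}$ with $a(\g^*)=0$,
\[
\E\sup(a+\xi)\leq\E\sup(a+\eta).
\]
\end{lemma}
\begin{proof}
Let $z'=(\x',\w')$ be an independent copy of $z$. For a pair $\g,\h$, write $A=a(\g)+a(\h)$ and $\bm{d}=\g-\h$. Each supremum below is non-negative, as $\g=\h=\g^*$ shows, so every expectation is defined. We have
\begin{align*}
2\,\E\sup(a+\xi)
&\leq\E\big[\sup(a+f_{z'}-f_z)+\sup(a+f_z-f_{z'})\big]\\
&\leq\E\sup_{\g,\h}\big[A+\rho\|\bm{d}(\x)\|+\rho\|\bm{d}(\x')\|\big]\\
&\leq\E\sup_{\g,\h}\big[A+2\rho\|\bm{d}(\x)\|\big]\\
&\leq\E\sup_{\g,\h}\big[A+|\eta(\g)-\eta(\h)|\big]\\
&=\E\big[\sup(a+\eta)+\sup(a-\eta)\big]=2\,\E\sup(a+\eta).
\end{align*}
The first line uses $\sup\E_{z'}\leq\E_{z'}\sup$ and the symmetry between $z$ and $z'$. The second is (\ref{f}). In the third, the previous bracket is the average of $A+2\rho\|\bm{d}(\x)\|$ and $A+2\rho\|\bm{d}(\x')\|$, whose suprema have the same distribution. The fourth uses (\ref{kh}) and $\sup\E_{\sg}\leq\E_{\sg}\sup$. In the last, the absolute value can be dropped because $A$ is symmetric in $\g$ and $\h$, and $-\eta$ has the same distribution as $\eta$.
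\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
Take independent copies $(z_i,\sg_i)$, $1\leq i\leq n$, of $(z,\sg)$, with corresponding functions $\xi_i$ and $\eta_i$. Let $\Phi:=\sup\frac1n\sum_i\xi_i$. In $\E\sup\sum_i\xi_i$, replace $\xi_j$ by $\eta_j$ for $j=1,\ldots,n$ in turn. No step decreases the expectation: condition on the copies other than the $j$th, and apply Lemma \ref{swap} with $a=\sum_{i<j}\eta_i+\sum_{i>j}\xi_i$. Hence
\[
\E\Phi\leq\frac{4\rho}{n}\,\E\sup_{\g\in\G^K}\sum_{k=1}^K\sum_{i=1}^n\sigma_{ik}\big(g_k(\x_i)-g_k^*(\x_i)\big)=4bL_\ell K\,\Rad_n(\G),
\]
since the supremum separates over $k$ and the terms in $\g^*$ have mean zero given the $\x_i$. By (\ref{f}), changing one $z_i$ changes $\Phi$ by at most $2bC_\ell/n$. McDiarmid's inequality therefore gives
\begin{equation}\label{one}
\Phi\leq2b\,\varepsilon_n(\delta)\quad\text{with probability at least }1-\delta.
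\end{equation}

Apply this to each $\mathcal{S}_c$, $0\leq c\leq K-1$, with $z=(\x,\w^c)$, and call the resulting quantities $\xi_i^c$ and $\Phi_c$. The marginal of $\x$ is $p(\x)$ by Lemma \ref{mean}. We have $\|\w^0\|_1=\gamma K$, and for $c\geq1$, since $\frac{K-1}{c}\geq1-\gamma$,
\[
\|\w^c\|_1=(K-c)(1-\gamma)+c\Big(\frac{K-1}{c}-(1-\gamma)\Big)=b_c.
\]
By $\hat R(\hat\g)\leq\hat R(\g^*)$ and Theorem \ref{unbiased},
\[
R(\hat\g)-R(\g^*)\leq\big[R(\hat\g)-R(\g^*)\big]-\big[\hat R(\hat\g)-\hat R(\g^*)\big]
=\sum_{c=0}^{K-1}\frac{\alpha_c}{n_c}\sum_{i=1}^{n_c}\xi_i^c(\hat\g)\leq\sum_{c=0}^{K-1}\alpha_c\Phi_c.
\]
Use (\ref{one}) with $\delta/K$ for each of these at most $K$ terms. A union bound gives (\ref{ours}).
\end{proof}

\subsection*{B. Proof of Theorem \ref{prior}}
\begin{proof}
In Lemma \ref{mean}, draw $c$ from $\pi$ independently of $(\x,y)$. Then $(\x,\Yb)$ has density $\pb$. Given $(\x,y)$, each $k\neq y$ lies in $\Yb$ with probability $\sum_c\pi_c\,c/(K-1)=1/\lambda$. Thus $\E[w_k^\pi\mid\x,y]=I(k=y)-\gamma$, and (\ref{priorrisk}) follows as in Theorem \ref{unbiased}.

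As in the last display of Appendix A, the excess risk is at most the sum of two suprema $\Phi$, one for the unlabeled samples and one for the labeled samples. The first has $b=\gamma K$. For the second, $\lambda\geq1$ gives $|w_k^\pi|\leq\lambda$, so we may take $b=\lambda K$. Apply (\ref{one}) with $\delta/2$ to each.
\end{proof}

\end{document}
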